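# The Optimal Adjustment of the Trace Norm in Inductive Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

The adjusted trace norm of Ledent, Alves, Lei and Kloft rescales the core matrix $M$ by smoothed versions of two marginal matrices $L$ and $R$. We ask which regulariser makes the best use of these marginals. The answer is $\|L^{1/2}M\|_*+\|MR^{1/2}\|_*$, which has no smoothing parameter. (1) This norm is exactly the convex envelope of the suitably normalised adjusted norms over all smoothing levels. (2) For bounded Lipschitz losses and arbitrary sampling, its ball of radius $K$ has sample complexity $O(K^2+d)$, where $d$ is the dimension of the side information. The bound has no logarithmic factor, makes no assumption on the side information, and also holds with empirical marginals. (3) Up to a universal constant, it is the smallest norm with such a guarantee among those that depend only on the marginals, respect orthogonal changes of coordinates and ignore unused features. The gain over the best smoothing level can be polynomial in $d$.

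## 1 Introduction

Matrix completion (MC) is the task of predicting the entries of a matrix from a sample of them. In *inductive* matrix completion (IMC), each row carries a feature vector $x\in\mathbb R^{d_1}$, each column carries a feature vector $y\in\mathbb R^{d_2}$, and the prediction is $x^\top My$. Low rank is usually encouraged by penalising the trace norm $\|M\|_*$.

This penalty is poorly suited to non-uniform sampling. Ledent et al. [1] therefore introduced the matrices

$$L=\mathbb E\,\|y\|^2xx^\top,\qquad R=\mathbb E\,\|x\|^2yy^\top, \tag{1}$$

which we call the *marginals*. Writing $\Gamma$ for their common trace, the *adjusted trace norm* is

$$\|M\|_{\mathrm{adj},\alpha}=\Big\|\big(\alpha L+(1-\alpha)\tfrac{\Gamma}{d_1}I\big)^{1/2}M\big(\alpha R+(1-\alpha)\tfrac{\Gamma}{d_2}I\big)^{1/2}\Big\|_*. \tag{2}$$

With $\alpha=1/2$ and $d=\max(d_1,d_2)$, they bound the sample complexity of the ball of radius $\sqrt r\,\Gamma$ by order $rd\log d$. The smoothing cannot simply be omitted: at $\alpha=1$ the worst-case error is of cube-root order in the sample size, already in MC [2].

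Formula (2) is only one way of turning marginals into a penalty, which raises our question.

> Among the regularisers that can be built from $L$ and $R$, is there a best one?

We show that there is. It rescales one side at a time and adds the results:

$$\|M\|_{L,R}:=\|L^{1/2}M\|_*+\|MR^{1/2}\|_*. \tag{3}$$

We call (3) the *additive norm*. Our contributions are the following.

1. We identify (3) as the convex envelope of the smoothed norms (Proposition 3.1).
2. We prove a distribution-free generalisation bound for it, with exact or empirical marginals (Theorem 3.1). This also removes the logarithms and the feature norm ratios from the bounds of [1] for (2).
3. We prove that no natural regulariser built from the marginals improves on it by more than a constant factor at any matrix (Theorem 3.2).
4. We give a target that lies in an additive ball of sample complexity $O(d)$, although every adjusted ball containing it has sample complexity $\Omega(d^{5/4})$ (Proposition 4.1).

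Section 2 discusses earlier work, Section 3 states the main results and Section 4 presents the example. The proofs are in the appendices.

## 2 Related work

The weighted trace norm for MC is due to Salakhutdinov and Srebro [3]. Foygel et al. [2] introduced smoothing and proved a sample complexity of $O(rn\log n)$ for $n\times n$ matrices. The local max norms of [4] take a *supremum* over weightings, including over smoothing levels. This enlarges the norm, and a sufficient enlargement removes the logarithm. Our envelope goes in the opposite direction and lies below every smoothed norm.

For IMC, the distribution-free bounds of [5] scale as $rd^2$, and the closest results to ours are those of [1], compared in Table 1. More recent work [6, 7] bounds the estimation error of a structured target under specific observation models. To our knowledge, neither the question above nor the norm (3) has been studied, even in MC.

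**Table 1.** Sample complexities, omitting $1/\epsilon^2$, loss constants and lower-order terms. Here $\mathbf x,\mathbf y$ are the largest feature norms, and $\gamma$ is the squared ratio of $\mathbf{xy}$ to the product of the smallest ones.

| Class | Bound in [1] | This paper |
|---|---|---|
| Adjusted norm, exact marginals | $\Gamma rd\log d$ | $\Gamma rd+d$ |
| Adjusted norm, empirical marginals | $\gamma^4(\mathbf x+\mathbf y)^4rd\log d$ | $\hat\Gamma rd+d$ |
| Additive norm at most $K$, either marginals | none | $K^2+d$ |

Our proofs borrow from two other areas. From operator space theory we take the alignment of two factorisations, due to Oikhberg and Pisier [8], and the device of tensoring with free or large random matrices [9, 10].

From discrepancy theory we take the principle behind Lemma C.3, which is a covering counterpart of the matrix small-ball theorem of Akbas and Sra [11]. Covering formulations of this kind appear in [12]. We give a direct proof of the form we need. It sets aside the top covariance directions, as in [13], and uses a barrier in the spirit of [14].

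## 3 Main results

**Notation.** A *design* consists of side information matrices $X,Y$ and a distribution $p$ on entries. We observe $N$ i.i.d. triples $(x_i,y_i,g_i)$, each consisting of the features of a sampled entry and a possibly noisy label. We also write $p$ for the law of $(x,y)$.

The loss $l(z,g)$ takes values in $[0,b]$ and is $\ell$-Lipschitz in $z$. We write $l(M)=\mathbb E\,l(x^\top My,g)$. Hats denote empirical averages, as in $\hat l,\hat L,\hat R,\hat\Gamma$. The spectral norm is $\|\cdot\|$, the function $\Phi$ clips to $[-1,1]$, and $C$ is a universal constant that may change between occurrences. For singular marginals, (3) may be only a seminorm.

We often use the identity

$$\|L^{1/2}M\|_*=\operatorname{tr}\big[(M^\top LM)^{1/2}\big], \tag{4}$$

which shows that this quantity is increasing and concave in $L$. The same holds for $\|MR^{1/2}\|_*$ as a function of $R$.

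### 3.1 The additive norm as an envelope

For $t>0$, put

$$\|M\|_{(t)}=t^{-1/2}\|(L+tI)^{1/2}M(R+tI)^{1/2}\|_*.$$

When $d_1=d_2$, these are the norms (2) with $0<\alpha<1$, up to scalar factors.

**Proposition 3.1.** *Let $L,R$ be positive definite with spectra in $[t_-,t_+]$. For every $M$,*

$$\|M\|_{L,R}=\min\Big\{\sum_k\|M_k\|_{(t_k)}:\ M=\sum_kM_k,\ t_k>0\Big\},$$

*and the minimum is attained with all $t_k\in[t_-,t_+]$.*

Thus the additive norm lets each component of $M$ choose its own smoothing level. In all dimensions, monotonicity in (4) also gives

$$\|M\|_{L,R}\le\min\left\{\big(\|L\|^{1/2}+\|R\|^{1/2}\big)\|M\|_*,\ \ \inf_{0<\alpha<1}\frac{\sqrt{d_1}+\sqrt{d_2}}{\sqrt{\alpha(1-\alpha)\Gamma}}\,\|M\|_{\mathrm{adj},\alpha}\right\}. \tag{5}$$

The two quantities on the right are the ones that govern Propositions 3.2 and 3.3 of [1].

### 3.2 Distribution-free guarantees for the additive norm

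**Theorem 3.1.** *There is a universal constant $C_0$ such that the following hold for every design and every label distribution.*

*(i) With probability at least $1-\delta$, every $M$ satisfies*

$$|l(M)-\hat l(M)|\le C_0\,\frac{\ell\min\{\|M\|_{L,R},\|M\|_{\hat L,\hat R}\}+b\sqrt{d+\log(1/\delta)}}{\sqrt N}. \tag{6}$$

*(ii) Let $l_0\ge l$ be any loss, and let $\hat M$ minimise $\hat l_0(M)+C_0\ell N^{-1/2}\|M\|_{\hat L,\hat R}$. Then*

$$\mathbb E\,l(\hat M)\le\inf_M\left\{l_0(M)+C_0\,\frac{\ell\|M\|_{L,R}+2b\sqrt d}{\sqrt N}\right\}. \tag{7}$$

For labels in $[-1,1]$, one may take $l_0=(z-g)^2$ and $l=(\Phi(z)-g)^2$, with $\ell=b=4$. The method then solves one convex program and clips its predictions. It needs no knowledge of the rank or of the sampling distribution.

By (5), the adjusted balls of [1] lie in additive balls of radius $4\sqrt{\Gamma rd}$, or $4\sqrt{\hat\Gamma rd}$ in the empirical case. This gives the following.

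**Corollary 3.2.** *With probability at least $1-\delta$, every $M$ with $\|M\|_{\mathrm{adj},1/2}\le\sqrt r\,\Gamma$ satisfies*

$$|l(M)-\hat l(M)|\le C_0\,\frac{4\ell\sqrt{\Gamma rd}+b\sqrt{d+\log(1/\delta)}}{\sqrt N}.$$

*The same holds for the empirically adjusted norm, with $\hat\Gamma$ in place of $\Gamma$.*

**Remark on the proof technique.** In MC, one can charge each entry to the term of (3) whose marginal is larger at that entry. General features mix many eigenspaces of $L$ and $R$, so there is no such assignment. Instead, we use Proposition 3.1 on a much larger random matrix to *split* each measurement between the two terms. We then cover the class by $e^{O(d)}$ pieces, none of which incurs a logarithm. For a bounded loss, choosing among the pieces costs only $O(b\sqrt{d/N})$. Finally, a trimming argument replaces concentration of $\hat L$ and $\hat R$, which can fail at these sample sizes.

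### 3.3 Optimality among regularisers built from the marginals

A *rule* assigns a norm $\rho_{L,R}$ on $\mathbb R^{d_1\times d_2}$ to each pair of positive definite matrices of equal trace, in all dimensions. It is *natural* if

$$\rho_{L',R'}(UMV^\top)\le\rho_{L,R}(M) \tag{8}$$

whenever $U,V$ have orthonormal columns, $L'U=UL$ and $R'V=VR$. In words, rotating the features, or appending uncorrelated features that the predictor does not use, does not raise its penalty. Examples include $\|f(L)Mh(R)\|_*$ for positive functions $f,h$, the same expression in any Schatten norm, and sums and maxima of these.

Fix labels in $\{\pm1\}$ and the loss $l(z,g)=1-g\Phi(z)$. A rule is *sound* if, for some constant $c_0$, the following holds. For every design with marginals $L,R$ and all $K,N$, some learner has expected loss at most

$$\inf_{\rho_{L,R}(M)\le K}l(M)+\frac{K+c_0\sqrt d}{\sqrt N}$$

under every label distribution. The learner may know the design, use unlimited computation and output arbitrary predictions. A smaller sound rule gives a better guarantee.

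**Theorem 3.2.** *The rule $C_0\|\cdot\|_{L,R}$ is natural and sound. Conversely, every natural sound rule satisfies*

$$\rho_{L,R}(M)\ge\tfrac1{12}\|M\|_{L,R}\qquad\text{for all }L,R,M.$$

**Remarks.** The comparison holds at every matrix and every pair of marginals, and its constant does not depend on $c_0$. Condition (8) excludes rules tailored to one particular target. The theorem does not cover rules that use more of $p$ than its marginals.

## 4 Comparison on a synthetic instance

One might hope to match the additive norm by tuning $\alpha$. This fails already in MC, with three communities of different sizes.

**Proposition 4.1.** *For arbitrarily large $d$, there are a design with $X=Y=I_d$ and a matrix $G$, equal to $\pm1$ on the support of $p$, with the following properties.*

1. *$\|G\|_{L,R}\le\sqrt{12d}$. Hence $G$ lies in an additive ball that can be learned with excess risk $O(\sqrt{d/N})$.*
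2. *For every $\alpha\in[0,1]$ and $N\ge3d^{5/4}$, every ball $\{\|M\|_{\mathrm{adj},\alpha}\le K\}$ containing $G$ has minimax excess risk $\Omega(\sqrt{d^{5/4}/N})$, for the loss of Section 3.3.*

## 5 Conclusion

Up to a universal constant, the marginals of an IMC problem determine a best natural regulariser: the sum of two one-sided trace norms. It needs no smoothing, can be computed from the training sample, and has guarantees free of logarithmic factors. We have not optimised the constants or evaluated the method experimentally.

## A Proof of Proposition 3.1

Let $u,v$ be unit vectors, and put $\lambda=u^\top Lu$ and $\mu=v^\top Rv$. Then

$$\|uv^\top\|_{(t)}^2=\lambda+\mu+t+\lambda\mu/t\ \ge\ (\sqrt\lambda+\sqrt\mu)^2=\|uv^\top\|_{L,R}^2,$$

with equality at $t=\sqrt{\lambda\mu}\in[t_-,t_+]$. The unit ball of $\|\cdot\|_{(t)}$ is the convex hull of its rank-one elements, so $\|\cdot\|_{L,R}\le\|\cdot\|_{(t)}$ for every $t$. It remains to write $M=\sum_ku_kv_k^\top$ with $\sum_k\|u_kv_k^\top\|_{L,R}\le\|M\|_{L,R}$.

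The compact singular value decompositions of $L^{1/2}M$ and $MR^{1/2}$ give factorisations $M=U_1V_1^\top=U_2V_2^\top$, with $\operatorname{rank}(M)$ columns each, such that

$$\|L^{1/2}U_1\|_{\rm Fr}\|V_1\|_{\rm Fr}=\|L^{1/2}M\|_*,\qquad\|U_2\|_{\rm Fr}\|R^{1/2}V_2\|_{\rm Fr}=\|MR^{1/2}\|_*.$$

All four factors have full column rank, so $U_2=U_1T$ and $V_2=V_1T^{-\top}$ for an invertible $T$. Take a singular value decomposition $T=O_1\operatorname{diag}(s)O_2^\top$. If $u_k,v_k$ are the columns of $U_1O_1,V_1O_1$, then $s_ku_k,\ v_k/s_k$ are the columns of $U_2O_2,V_2O_2$. We have $M=\sum_ku_kv_k^\top$, and Cauchy–Schwarz gives

$$\sum_k\|L^{1/2}u_k\|\,\|v_k\|\le\|L^{1/2}M\|_*,\qquad\sum_k\|s_ku_k\|\,\|R^{1/2}v_k/s_k\|\le\|MR^{1/2}\|_*.$$

Adding the two inequalities completes the proof. ∎

## B Proof of Theorem 3.1

The lemmas used here are proved in Appendix C, and standard tools are listed in Appendix E. Throughout, $\epsilon_i$ are independent uniform signs and $\xi_i$ are independent standard Gaussians.

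**Proposition B.1.** *Let $B_1,\dots,B_n$ satisfy $\sum_iB_iB_i^\top\preceq L$ and $\sum_iB_i^\top B_i\preceq R$. Let $\phi_i:\mathbb R\to[0,b]$ be $\Lambda$-Lipschitz. For every $K>0$,*

$$\mathbb E\sup_{\|M\|_{L,R}\le K}\sum_i\epsilon_i\phi_i(\langle B_i,M\rangle)\le C\big(\Lambda K+b\sqrt{nd}\big).$$

*Proof.* Projecting $M$ on the left onto the range of $L$, and on the right onto the range of $R$, preserves each $\langle B_i,M\rangle$ and does not increase $\|M\|_{L,R}$. We may therefore assume $L,R\succ0$.

Write $B_i=L^{1/2}E_i+F_iR^{1/2}$ as in Lemma C.1, and set

$$A_i=\frac13\begin{pmatrix}0&E_i\oplus F_i\\(E_i\oplus F_i)^\top&0\end{pmatrix}.$$

These symmetric matrices have size at most $4d$ and satisfy $\sum_iA_i^2\preceq I$.

For $M$ in the ball, take a singular value decomposition $L^{1/2}M\oplus MR^{1/2}=\sum_ks_ku_kv_k^\top$ and put

$$P_M=\frac1{2K}\sum_ks_k\binom{u_k}{v_k}\binom{u_k}{v_k}^{\!\top}.$$

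Then $P_M\succeq0$, $\operatorname{tr}P_M\le1$ and $\langle B_i,M\rangle=3K\langle A_i,P_M\rangle$. By Lemma C.3, the ball is a union of $J\le e^{Cd}$ nonempty sets $\mathcal F_j$ with $\mathbb E\sup_{\mathcal F_j}\sum_i\xi_i\langle B_i,M\rangle\le CK$.

Let $Y_j=\sup_{\mathcal F_j}\sum_i\epsilon_i\phi_i(\langle B_i,M\rangle)$. Contraction gives $\mathbb EY_j\le C\Lambda K$. Flipping one sign changes $Y_j$ by at most $2b$, so $Y_j-\mathbb EY_j$ is sub-Gaussian with variance proxy $nb^2$. Hence $\mathbb E\max_jY_j\le C\Lambda K+b\sqrt{2n\log J}$. ∎

For laws $\mu,\nu$ on feature pairs, let $\Delta(\mu,\nu)$ be the supremum of $|\mathbb E_\mu h-\mathbb E_\nu h|$ over the functions

$$h=\min\{1,\|y\|^2\langle u,x\rangle^2\}\quad\text{and}\quad h=\min\{1,\|x\|^2\langle v,y\rangle^2\},$$

with $u,v$ arbitrary. Their superlevel sets are unions of two halfspaces in the variable $\|y\|x$ or $\|x\|y$, and so form a class of VC dimension $O(d)$. Integrating over levels shows that the empirical law $\hat p$ of $n$ samples satisfies

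$$\mathbb E\,\Delta(\hat p,p)\le C\sqrt{d/n}. \tag{B.1}$$

**Proposition B.2.** *Fix a law $\nu$ with marginals $L_\nu,R_\nu$. With probability at least $1-\delta$ over $n$ samples, every $M$ satisfies*

$$|l(M)-\hat l(M)|\le C\,\frac{\ell\|M\|_{L_\nu,R_\nu}+b\sqrt{d+\log(1/\delta)}}{\sqrt n}+8b\,\Delta(p,\nu).$$

*Proof.* Fix $K$ and condition on the sample. Take the weights $\theta_i$ of Lemma C.4 and define

$$B_i=\frac{\theta_ix_iy_i^\top}{\sqrt{2n}},\qquad\phi_i(z)=\theta_i\,l\big(\sqrt{2n}\,z/\theta_i,\ g_i\big),$$

with $\phi_i=0$ when $\theta_i=0$. Since $\theta_i^2\le\theta_i$, Proposition B.1 applies with marginals $L_\nu,R_\nu$ and $\Lambda=\ell\sqrt{2n}$. The loss on sample $i$ differs from $\phi_i(\langle B_i,M\rangle)$ by at most $b(1-\theta_i)$. Therefore

$$\mathbb E_\epsilon\sup_{\|M\|_{L_\nu,R_\nu}\le K}\frac1n\sum_i\epsilon_i\,l(x_i^\top My_i,g_i)\le C\,\frac{\ell K+b\sqrt d}{\sqrt n}+4b\,\Delta(\hat p,\nu).$$

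Take expectations, using (B.1) and the triangle inequality for $\Delta$. Symmetrisation and bounded differences then give the claim on this ball, with $K$ in place of $\|M\|_{L_\nu,R_\nu}$.

Apply this to each radius $K_j=2^jb/\ell$, $j\ge0$, with failure probability $2^{-j-1}\delta$. The extra term in the numerator is at most $Cb\sqrt{j+1}\le C\ell K_j$. The smallest of these balls containing $M$ has $\ell K_j\le2\ell\|M\|_{L_\nu,R_\nu}+b$, which proves the claim. ∎

*Proof of Theorem 3.1.* Taking $\nu=p$ proves (6) for the exact marginals.

For the empirical marginals we may assume $N\ge2$. Divide the sample into two fixed parts of size at least $N/3$. Condition on the first part, and apply Proposition B.2 to the second, with $\nu$ the empirical law of the first.

Since $L_\nu\preceq3\hat L$ and $R_\nu\preceq3\hat R$, we have $\|M\|_{L_\nu,R_\nu}\le\sqrt3\,\|M\|_{\hat L,\hat R}$. By (B.1) and bounded differences, $\Delta(p,\nu)\le C\sqrt{(d+\log(1/\delta))/N}$ with probability at least $1-\delta$. This proves the desired bound for the empirical loss on the second part.

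The same argument applies with the parts exchanged, and $\hat l$ is a convex combination of the two empirical losses. A union bound and a change of constants give (i).

For (ii), put $\lambda=C_0\ell/\sqrt N$ and $\Xi=\sup_M\{l(M)-\hat l(M)-\lambda\|M\|_{\hat L,\hat R}\}$. Integrating (6) over $\delta$ gives $\mathbb E\,\Xi\le2C_0b\sqrt{d/N}$. For any fixed $M$,

$$l(\hat M)\le\hat l_0(\hat M)+\lambda\|\hat M\|_{\hat L,\hat R}+\Xi\le\hat l_0(M)+\lambda\|M\|_{\hat L,\hat R}+\Xi.$$

Concavity in (4) gives $\mathbb E\|M\|_{\hat L,\hat R}\le\|M\|_{L,R}$, and (7) follows. ∎

## C Lemmas for the proof of Theorem 3.1

### C.1 Splitting the measurements

**Lemma C.1.** *Let $L,R\succ0$, and let finitely many matrices $B_i$ satisfy $\sum_iB_iB_i^\top\preceq L$ and $\sum_iB_i^\top B_i\preceq R$. Then $B_i=L^{1/2}E_i+F_iR^{1/2}$, where each of*

$$\sum_iE_iE_i^\top,\qquad\sum_iE_i^\top E_i,\qquad\sum_iF_iF_i^\top,\qquad\sum_iF_i^\top F_i$$

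*is at most $9I$.*

*Proof.* Let $[t_-,t_+]\subset(0,\infty)$ contain the spectra of $L$ and $R$. Choose a finite set $\mathcal T\subset(0,\infty)$ that meets $[t,2t]$ for every $t\in[t_-,t_+]$. For $t\in\mathcal T$, set

$$a_{i,t}=\sqrt t\,(L+tI)^{-1/2}B_i(R+tI)^{-1/2}.$$

Since $t(R+tI)^{-1}\preceq I$, we have $\sum_ia_{i,t}a_{i,t}^\top\preceq I$. Likewise $\sum_ia_{i,t}^\top a_{i,t}\preceq I$.

Let $W_i$ be independent $m\times m$ matrices with i.i.d. $N(0,1/m)$ entries, and let $m\to\infty$ with everything else fixed. Apply (E.1) to the symmetric dilation of $\sum_ia_{i,t}\otimes W_i$, for which $\sigma\le1$ and $v=O(m^{-1/2})$. Its norm is an $O(m^{-1/2})$-Lipschitz function of standard Gaussians, so it is at most $2+o(1)$ in probability.

Also in probability, the Gram matrix $(\langle W_i,W_j\rangle/m)$ tends to the identity and the norms $\|W_i\|$ stay bounded. Orthonormalising the $W_i$ thus changes them by $o(1)$ in spectral norm. For some $m$ we obtain deterministic matrices $W_i$ with

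$$\langle W_i,W_j\rangle/m=\delta_{ij},\qquad\Big\|\sum_ia_{i,t}\otimes W_i\Big\|\le2.1\quad\text{for all }t\in\mathcal T.$$

Put $\mathbf B=\sum_iB_i\otimes W_i$, $\mathbf L=L\otimes I_m$ and $\mathbf R=R\otimes I_m$, and define the norms $\|\cdot\|_{(t)}$ using $\mathbf L,\mathbf R$. By trace duality, the last inequality says that $\langle\mathbf B,\mathbf M\rangle\le2.1\|\mathbf M\|_{(t)}$ for all $\mathbf M$ and all $t\in\mathcal T$.

For $t\le t'\le2t$, monotonicity gives $\|\cdot\|_{(t')}\le\sqrt{t'/t}\,\|\cdot\|_{(t)}\le\sqrt2\,\|\cdot\|_{(t)}$. As $2.1\sqrt2<3$, Proposition 3.1 yields

$$\langle\mathbf B,\mathbf M\rangle\le3\|\mathbf L^{1/2}\mathbf M\|_*+3\|\mathbf M\mathbf R^{1/2}\|_*\qquad\text{for all }\mathbf M.$$

By Hahn–Banach, $\mathbf B=\mathbf L^{1/2}\mathbf E+\mathbf F\mathbf R^{1/2}$ with $\|\mathbf E\|,\|\mathbf F\|\le3$.

Complete the $W_i$ to an orthonormal basis, and expand $\mathbf E=\sum_jE_j\otimes W_j$ and $\mathbf F=\sum_jF_j\otimes W_j$. Comparing coefficients gives the decomposition of $B_i$. Taking the normalised partial trace of $\mathbf E\mathbf E^\top\preceq9I$ gives $\sum_jE_jE_j^\top\preceq9I$. The other three bounds follow in the same way. ∎

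### C.2 Covering by sets of bounded width

Call $Z=\sum_i\xi_iA_i$ *admissible* if the $A_i$ are symmetric $D\times D$ matrices with $\mathbb EZ^2=\sum_iA_i^2\preceq I$. Let $\mathcal D=\{P\succeq0:\operatorname{tr}P\le1\}$. The *$Z$-width* of a nonempty set $\mathcal C\subset\mathcal D$ is $\mathbb E\sup_{P\in\mathcal C}\langle Z,P\rangle$. The map $S(P)=\sum_iA_iPA_i$ is self-adjoint, preserves positive semidefiniteness, and satisfies $\operatorname{tr}S(P)\le1$ on $\mathcal D$.

**Lemma C.2.** *If $Z$ is admissible and $S(\mathcal C)$ has Frobenius diameter at most $\eta$, then $\mathcal C$ has $Z$-width at most $\sqrt{6(1+\eta\sqrt D)}$.*

*Proof.* Let $\beta_i$ be independent Brownian motions with $\beta_i(1)=\xi_i$. For $\tau>0$, consider the following equation on the positive definite cone:

$$dH=-\sum_iA_i\,d\beta_i+\tfrac32S(H^{-1})\,ds,\qquad H_0=\tau I.$$

By Itô's formula, $J=H^{-1}$ satisfies

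$$dJ=\sum_iJA_iJ\,d\beta_i-\tfrac12JS(J)J\,ds.$$

In an eigenbasis of $J$, with eigenvalues $j_a>0$, the drift of $\operatorname{tr}J^2$ is

$$\sum_i\big[\operatorname{tr}(J^2A_iJ^2A_i)-\operatorname{tr}(J^3A_iJA_i)\big]=-\tfrac12\sum_{i,a,c}(A_i)_{ac}^2\,j_aj_c(j_a-j_c)^2\le0.$$

So $\operatorname{tr}J^2$ and each $u^\top Ju$ are nonnegative local supermartingales.

Until $\operatorname{tr}J^2$ reaches a level $k$, the coefficients are bounded and $H$ stays away from the boundary of the cone. That level is reached with probability at most $D/(\tau^2k)$. Hence the solution exists on $[0,1]$ almost surely, and Fatou's lemma gives $\mathbb EJ_s\preceq I/\tau$ and $\mathbb E\|J_s\|_{\rm Fr}^2\le D/\tau^2$.

Let $Q=\int_0^1J_s\,ds$. Since $H_1\succ0$, we have $Z\preceq\tau I+\frac32S(Q)$. Fix $P_0\in\mathcal C$. For all $P\in\mathcal C$,

$$\langle Z,P\rangle\le\tau+\tfrac32\langle Q,S(P_0)\rangle+\tfrac32\eta\|Q\|_{\rm Fr}.$$

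The right side has expectation at most $\tau+\frac3{2\tau}(1+\eta\sqrt D)$. Optimising over $\tau$ proves the lemma. ∎

**Lemma C.3.** *For every admissible $Z$, the set $\mathcal D$ can be covered by $e^{CD}$ sets of $Z$-width at most $C$.*

*Proof.* Fix $D$. Let $h(\lambda)$ be the supremum, over admissible $Z$, of the logarithm of the least number of sets of $Z$-width at most $\lambda$ that cover $\mathcal D$. Since $\mathbb E\|Z\|_{\rm Fr}\le\sqrt D$, we have $h(\lambda)=0$ for $\lambda\ge\sqrt D$. We will show that, for a universal $\lambda_0$,

$$h(\lambda)\le2h(4\lambda)+CD\,\frac{\log\lambda}{\lambda}\qquad\text{for }\lambda_0\le\lambda<\sqrt D. \tag{C.1}$$

This suffices, because iteration gives $h(\lambda_0)\le CD\sum_{j\ge0}2^{-j}\log(4^j\lambda_0)=O(D)$.

Let $k=\lceil C_1D/\lambda\rceil$ for a large constant $C_1$. If $\lambda_0\ge2C_1$, then $k\le2C_1D/\lambda\le D$. Diagonalising the covariance of $Z$, we may assume that the $A_i$ are orthogonal and ordered by decreasing Frobenius norm. As $\sum_i\|A_i\|_{\rm Fr}^2\le D$, we have $\|A_i\|_{\rm Fr}^2\le D/k$ for $i>k$. Write $Z=Z'+Z''$, where $Z'$ contains the terms with $i\le k$. Both parts are admissible.

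*The first part.* Cover $\mathcal D$ by $e^{h(4\lambda)}$ sets of $Z'$-width at most $4\lambda$, and map each to $\mathbb R^k$ by $P\mapsto(\langle A_i,P\rangle)_{i\le k}$. By Sudakov's inequality, each image is covered by $e^k$ balls of radius $C\lambda/\sqrt k$. Each of these is covered by $(C\lambda)^k$ balls of radius $1/\sqrt k$, which have Gaussian width at most $1$. We obtain $e^{h(4\lambda)}(C\lambda)^k$ sets of $Z'$-width at most $1$.

*The second part.* Let $S$ be the map associated with $Z''$, and let $W$ be a standard Gaussian vector in the space of symmetric matrices. The identity $\mathbb E\,WBW=\frac12(\operatorname{tr}(B)I+B^\top)$ gives

$$\mathbb E\,S(W)^2=\frac12\sum_{i>k}\|A_i\|_{\rm Fr}^2A_i^2+\frac12\sum_{i,j>k}(A_iA_j)^2.$$

Every square matrix $B$ satisfies $B^2+(B^\top)^2\preceq BB^\top+B^\top B$. Summing this over $B=A_iA_j$ gives $\sum_{i,j}(A_iA_j)^2\preceq\sum_{i,j}A_iA_j^2A_i\preceq I$. Thus $\mathbb E\,S(W)^2\preceq(D/k)I$, so $\sqrt{k/D}\,S(W)$ is itself admissible.

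Since $\langle S(W),P\rangle=\langle W,S(P)\rangle$, we can cover $\mathcal D$ by $e^{h(4\lambda)}$ sets whose images under $S$ have Gaussian width at most $4\lambda\sqrt{D/k}$. By Sudakov's inequality, each splits into $e^k$ pieces whose images have diameter at most $C\lambda\sqrt D/k$.

By Lemma C.2, these pieces have $Z''$-width at most $\sqrt{6+C\lambda^2/C_1}$, where $C$ does not depend on $C_1$. This is at most $\lambda-1$ once $C_1$, and then $\lambda_0$, are chosen large enough.

The intersections of the sets in the two covers have $Z$-width at most $\lambda$. There are at most $e^{2h(4\lambda)}(C\lambda)^k$ of them, which proves (C.1). ∎

### C.3 Trimming the sample

**Lemma C.4.** *Let $\hat p$ be the empirical law of any $n$ feature pairs, and let $\nu$ have marginals $L_\nu,R_\nu$. There are weights $\theta_i\in[0,1]$ such that $\frac1n\sum_i(1-\theta_i)\le4\Delta(\hat p,\nu)$ and*

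$$\frac1n\sum_i\theta_i\|y_i\|^2x_ix_i^\top\preceq2L_\nu,\qquad\frac1n\sum_i\theta_i\|x_i\|^2y_iy_i^\top\preceq2R_\nu.$$

*Proof.* Write $z=\|y\|x$ and $\Delta=\Delta(\hat p,\nu)$. For $\theta\in[0,1]^n$ and $P\succeq0$, define

$$\Psi(\theta,P)=\frac1n\sum_i\big(1-\theta_i+\theta_iz_i^\top Pz_i\big)-2\langle L_\nu,P\rangle.$$

A standard Gaussian $\xi$ has $\mathbb E\min\{1,\xi^2\}=1-\sqrt{2/(\pi e)}>1/2$. Also $\min\{1,a\xi^2\}\ge\min\{1,a\}\min\{1,\xi^2\}$ for $a\ge0$. With $u\sim N(0,P)$, it follows that

$$\mathbb E_{\hat p}\min\{1,z^\top Pz\}\le2\,\mathbb E_u\mathbb E_{\hat p}\min\{1,\langle u,z\rangle^2\}\le2\Delta+2\langle L_\nu,P\rangle.$$

Thus $\min_\theta\Psi(\theta,P)\le2\Delta$ for every $P$. The function $\Psi$ is affine in each variable and the cube is compact. By the minimax theorem, a single $\theta$ satisfies $\Psi(\theta,P)\le2\Delta$ for all $P\succeq0$.

Taking $P=0$ gives $\frac1n\sum_i(1-\theta_i)\le2\Delta$. Letting $P$ tend to infinity along rays gives the bound by $2L_\nu$. Repeat the argument for $R_\nu$ and take the coordinatewise minimum of the two weight vectors. ∎

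## D Proofs of Theorem 3.2 and Proposition 4.1

Both proofs use the following form of Assouad's lemma, for the loss $1-g\Phi(z)$.

**Lemma D.1.** *Consider disjoint sets of entries, called cells, with probabilities $\pi_e\ge1/N$. Suppose that for every sign vector $\omega$, a class contains a predictor equal to $\omega_e$ on each cell $e$. Then every learner has expected excess risk at least $\frac16\sum_e\sqrt{\pi_e/N}$ over this class, for some label distribution.*

*Proof.* Draw $\omega$ uniformly. Give the labels mean $\eta_e\omega_e$ on cell $e$, where $\eta_e=(8N\pi_e)^{-1/2}$, and mean zero elsewhere. If $f_e\in[-1,1]$ is the learner's average clipped prediction on $e$, its excess risk is at least $\sum_e\pi_e\eta_e(1-\omega_ef_e)$.

Flipping $\omega_e$ changes the law of the sample by at most $4N\pi_e\eta_e^2=1/2$ in Kullback–Leibler divergence. By Pinsker's inequality, the total variation distance is at most $1/2$. Hence $\mathbb E\,\omega_ef_e\le1/2$, and the claim follows because $2\sqrt8<6$. ∎

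*Proof of Theorem 3.2.* The additive norm satisfies (8) with equality, and (7) with $l_0=l$ gives soundness.

Now let $\rho$ be natural and sound, and let $M\ne0$. We show that $\rho_{L,R}(M)\ge\frac16\|L^{1/2}M\|_*$. Exchanging rows and columns gives the same bound for $\|MR^{1/2}\|_*$, and averaging the two proves the theorem.

Take a polar decomposition $L^{1/2}M=OH$ and an orthonormal eigenbasis $(v_c)$ of $R$. Put

$$w_c=L^{1/2}Ov_c,\qquad s_c=w_c^\top Mv_c=v_c^\top Hv_c\ge0,\qquad q=\Big(\sum_cs_c^2\Big)^{1/2}.$$

Then $\sum_cs_c=\|L^{1/2}M\|_*$ and $\sum_cw_cw_c^\top\preceq L$.

*The design.* For integers $k<n$, let

$$L'=(L\otimes I_k)\oplus\big((n-k)\operatorname{tr}L\big),\qquad R'=R\otimes I_n,$$

where the last block of $L'$ is a scalar. These matrices have equal traces and sizes at most $nd$. For each $a\le k$, $j\le n$ and $c$ with $s_c>0$, create an entry with probability and features

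$$\pi_{acj}=\frac{s_c^2}{2knq^2},\qquad x=\frac{q\sqrt{2k}}{s_c}\,w_c\otimes e_a,\qquad y=v_c\otimes e_j.$$

These entries have total probability $1/2$. Their contributions to the two marginals are

$$\sum_{c:\,s_c>0}w_cw_c^\top\otimes I_k\preceq L\otimes I_k,\qquad\frac kn\sum_{c:\,s_c>0}\|w_c\|^2v_cv_c^\top\otimes I_n\preceq R',$$

where the second inequality holds once $n/k$ is large enough.

Subtracting these contributions from $L'$ and $R'$ leaves positive semidefinite matrices with a common trace $T>0$. Diagonalise both. For each eigenpair $(\lambda,u)$ of the first and $(\mu,v)$ of the second, add a new entry with $x=\sqrt{2T}u$, $y=v$ and probability $\lambda\mu/(2T^2)$. The resulting design has marginals exactly $L',R'$.

*The predictors.* Given signs $\omega_{acj}$, with $\omega_{acj}=1$ when $s_c=0$, define isometries by

$$U_au=u\otimes e_a,\qquad V_av_c=v_c\otimes n^{-1/2}\sum_j\omega_{acj}e_j.$$

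They satisfy $L'U_a=U_aL$ and $R'V_a=V_aR$. The matrix

$$M_\omega=\frac1q\sqrt{\frac n{2k}}\sum_{a\le k}U_aMV_a^\top$$

predicts exactly $\omega_{acj}$ at entry $(a,c,j)$. By the triangle inequality and (8),

$$\rho_{L',R'}(M_\omega)\le K:=q^{-1}\sqrt{kn/2}\;\rho_{L,R}(M).$$

On the other hand, $\sum\sqrt{\pi_{acj}}=q^{-1}\sqrt{kn/2}\,\|L^{1/2}M\|_*$. For large $N$, Lemma D.1 and soundness give $\frac16\sum\sqrt{\pi_{acj}}\le K+c_0\sqrt{nd}$. That is,

$$\tfrac16\|L^{1/2}M\|_*\le\rho_{L,R}(M)+c_0\,q\sqrt{2d/k}.$$

Letting $k\to\infty$ completes the proof. ∎

*Proof of Proposition 4.1.* Let $q$ be a power of two. Take three diagonal blocks of sizes $k_j=q^{j+1}$, $j=1,2,3$, so that $q^4\le d\le3q^4$. Let $p$ spread mass $1/3$ uniformly on each block. Both marginals equal $I/(3k_j)$ on block $j$, and $\Gamma=1$.

Let $G$ be block diagonal, with block $j$ the tensor product of a Hadamard matrix of order $q^4/k_j$ and a square all-ones matrix. This block has trace norm $q^2\sqrt{k_j}$. Hence $\|G\|_{L,R}=2\sqrt3\,q^2\le\sqrt{12d}$, and (7) gives the first claim.

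The contribution of block $j$ to $\|G\|_{\mathrm{adj},\alpha}$ is

$$a_j=q^2\Big(\frac{\alpha}{3\sqrt{k_j}}+\frac{(1-\alpha)\sqrt{k_j}}{d}\Big).$$

Keeping the first term of $a_1$ and the second term of $a_3$ shows that $a_1+a_3\ge\sqrt q\,a_2$ for every $\alpha$. An adjusted ball containing $G$ therefore contains every matrix supported on the middle block whose trace norm is at most $\sqrt q\cdot q^2\sqrt{k_2}=q^4$.

Divide the rows of that block into $q^2$ equal groups. A sign matrix whose rows agree within each group has rank at most $q^2$ and Frobenius norm $q^3$, so its trace norm is at most $q^4$. The ball thus realises all sign patterns on $q^5$ cells, each consisting of one row group and one column and having probability $1/(3q^5)$.

For $N\ge3q^5$, Lemma D.1 gives excess risk at least $\frac16\sqrt{q^5/(3N)}$. This proves the second claim. ∎

## E Low-level lemmas

Besides symmetrisation, bounded differences and Gaussian concentration, we use the following known facts. The first three can be found in [16].

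**Sudakov's inequality.** If a subset $T$ of a Euclidean space has Gaussian width $w=\mathbb E\sup_{t\in T}\langle\xi,t\rangle$, then for each $k\ge1$ it can be covered by at most $e^k$ balls of radius $Cw/\sqrt k$.

**Contraction.** For $\Lambda$-Lipschitz functions $\phi_i$,

$$\mathbb E\sup_{t\in T}\sum_i\epsilon_i\phi_i(t_i)\le\Lambda\sqrt{\pi/2}\;\mathbb E\sup_{t\in T}\sum_i\xi_it_i.$$

**VC bound.** For a class of sets of VC dimension $V\ge1$, the expected largest deviation between empirical and true probabilities, over $n$ i.i.d. samples, is at most $C\sqrt{V/n}$.

**Norms of Gaussian matrices [15].** Let $Z$ be a centred symmetric $D\times D$ matrix with jointly Gaussian entries. Let $\sigma^2=\|\mathbb EZ^2\|$, and let $v^2$ be the spectral norm of the covariance matrix of its entries. Then

$$\mathbb E\|Z\|\le2\sigma+C\sqrt{v\sigma}\,(\log D)^{3/4}. \tag{E.1}$$
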